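# Transmit or Idle on a Graph: Arbitrary Activation Patterns and PSPACE-Hardness for Gossiping Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each time slot, a transmitter either pays to update one receiver or idles and lets the receivers gossip. For two receivers with symmetric links and relatively reliable gossip, Hasan and Arafa found that the policy minimizing age of information (AoI) plus transmission cost has *minimum age activation*: when the ages are equal, it idles up to some age and transmits from then on. We show that this structure fails on general gossip graphs, even with unweighted ages, a common direct success probability $p$ and a common gossip success probability $p_v$. Fix any rational $p,p_v\in(0,1]$. For every word of length $K$ over {transmit, idle}, we construct a connected undirected network with $K^{O(1)}$ receivers, a transmission cost and an age cap for which the Bellman-optimal actions at $K$ consecutive equal-age states spell that word. Deciding between the two actions at an equal-age state is PSPACE-hard. These states are transient in our networks, but computing the optimal average cost for $n$ receivers to within $2^{-n}$ is PSPACE-hard as well, under Turing reductions. The results concern exact optimality and do not rule out good approximations.

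## I. Introduction

The age of information (AoI) of a receiver is the time since its newest packet was generated [4]. When receivers can gossip [5], a transmitter has two ways to lower their ages. It can pay for a new update, or it can stay silent while earlier updates spread. The resulting Markov decision process (MDP) has exponentially many states, so a simple description of its optimal policy would be valuable. We ask whether such a description can hold for general gossip topologies.

Hasan and Arafa [1] introduced this problem for two receivers. For symmetric links with $p_v>p$, they describe the optimal policy as an age-difference threshold with minimum age activation. Activation refers to the diagonal states, where the ages are equal. There the policy switches from idling to transmitting at an age of at most $\lceil C_{\rm tx}/p\rceil$, where $C_{\rm tx}$ is the transmission cost. They later obtained threshold results for version age with sampling costs, for two receivers [2] and for fully connected networks [3]. Larger and more general networks are proposed as future work in [1], [2].

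On the negative side, finite-horizon age minimization is NP-hard for link scheduling [6]. It is also NP-hard for seeding a graph with deterministic diffusion [7], which is the closest hardness result we know. PSPACE-hardness is known for restless bandits [8], periodic maintenance [9] and pinwheel scheduling [10]. In those problems each task has its own dynamics, payoffs or deadline.

We keep all receivers and links identical and change only the topology. For every fixed rational pair $(p,p_v)$, including the pair $(0.2,0.8)$ used in [1], we show that *every finite pattern* of transmitting and idling occurs along the diagonal of some network. In particular, making all receivers one slot staler can cause the transmitter to stop transmitting, and this can happen arbitrarily many times. Each decision in the pattern can encode a separate polynomial-space computation. The same construction shows that computing the optimal average cost to exponential precision is PSPACE-hard. Our networks have polynomial size, with very large exponents that we have not optimized.

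Three ingredients come from earlier work: encoding computations by periodic local constraints [11], expressing ages through first-passage times [12], and the threshold solution for a single receiver with a transmission charge [13]. Our contribution is a network of identical lossy links that enforces such constraints against adaptive policies, accurately enough to sustain an exponentially long computation.

## II. System Model and MDP Formulation

The $n$ receivers are the vertices of a connected undirected graph. Each keeps the newest packet it has received. The state $s=(a_v)\in\{0,\dots,A\}^n$ lists their ages, which saturate at $A=A_{\max}$. The transmitter (TX) knows the state.

In each slot, TX either idles ($u=0$) or makes an attempt to one receiver ($u=v$). An attempt succeeds with probability $p$, in which case $a_v$ becomes 1. There is no gossip during an attempt, and every age that is not reset grows by one, up to $A$. In an idle slot, each edge works in each direction independently with probability $q=p_v$, and

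$$a_v'=\min\Big\{A,\ 1+\min\{a_{v'}: v'=v\text{ or the link }v'\to v\text{ works}\}\Big\}.$$

The cost $c(s,u)$ is the expected sum of the next ages, plus $C_{\rm tx}$ if $u\ne0$. For $n=2$ this is the symmetric model of [1]. As there, the optimal actions are the minimizers in the Bellman equation

$$\rho^*+U(s)=\min_uQ(s,u),\qquad Q(s,u)=c(s,u)+\mathbb E[U(s')\mid s,u],\tag{1}$$

where $\rho^*$ is the optimal average cost. For the diagonal state $m\mathbf 1=(m,\dots,m)$, let

$$\Delta(m)=\min_{u\neq0}Q(m\mathbf 1,u)-Q(m\mathbf 1,0).$$

Transmitting is strictly optimal if $\Delta(m)<0$, and idling is strictly optimal if $\Delta(m)>0$.

Throughout, $p,q\in(0,1]$ are fixed rationals, and implied constants in the estimates depend only on them. The construction has a size parameter $z$, which is sufficiently large and divisible by a fixed integer that clears all denominators. A quantity is *negligible* if its absolute value is at most $2^{-\Omega(z^2)}$. We write $\epsilon$ for a positive negligible bound. It stays negligible when multiplied by $2^{O(z)}$.

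## III. Network Construction and Policy Illustration

### A. The Intended Policy

TX will send its updates to special receivers called hubs. Almost all other receivers are equally far from every hub. They set the rhythm of about one update every $L$ slots. A gap of $L+y$ slots between updates will have excess cost per receiver

$$\phi(y)=\frac{y^2}{2}-\mu y-\frac{\mu}{2},\qquad \mu=\frac{1-p}{p}.$$

A small group of receivers forces the sequence of hubs to spell out a computation. The first hub selects one of $K+1$ computations, and a large penalty is paid unless it accepts.

Each choice also lets the second update overtake the first at a few receivers. This is worth more when the initial information is older. Choice $k$ therefore changes the cost of the first gap from $F_0=\phi$ to a shifted parabola

$$F_k(y)=\phi(y-\theta_k)+\gamma_k .$$

We place the parabolas as follows. Assume $z\ge2K+2$. Let $\bar\mu=\lceil\mu\rceil$, and let $\vartheta\in\{0,\frac13,\frac23,1\}$ be nearest to $\bar\mu-\mu$. Put

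$$b=-1-\frac{\mu^2+\mu}{2},\qquad b_k=b-\frac{K+1-k}{4z}.$$

For $1\le k\le K$, set $\theta_k=k+\vartheta$ and $\gamma_k=b_k-\phi(\bar\mu-\vartheta)$, so that $F_k(\bar\mu+k)=b_k$. Set $\theta_{K+1}=z$, $\gamma_{K+1}=b$ and $\theta_0=\gamma_0=0$. The last computation always accepts and serves as a fallback.

TX should then transmit at age $L+\bar\mu+k$ exactly when computation $k$ accepts. For example, let $p=0.2$ and $K=5$, and suppose that among the first five computations only 1, 3 and 4 accept. Theorem 1 will give the following policy.

| Common age | $L+5$ | $L+6$ | $L+7$ | $L+8$ | $L+9$ |
|---|---|---|---|---|---|
| Optimal action | transmit | idle | transmit | transmit | idle |

### B. Rule Systems

A *rule system* has an alphabet $\Sigma$ of $z$ symbols and a set of rules $(\mathsf a,\mathsf b,i)$ with $1\le i\le z$. Such a rule forbids $\mathsf b$ exactly $i$ places after $\mathsf a$. A word is *legal* if it breaks no rule. We require that any $z$ consecutive symbols of a legal word determine the next one.

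A system may have distinct *marks* $\flat_k,\sharp_k\in\Sigma$ for $1\le k\le K+1$. In that case we require that a legal two-letter word starts with $\flat_k$ if and only if it ends with $\sharp_k$, and that it never ends with $\flat_k$. Thus $\sharp_k$ can occur only in the first two positions of a legal word.

**Lemma 1.** *Fix a language $\mathcal L$ in PSPACE. For every $z$ above a polynomial in the input length, the following can be built in time $z^{O(1)}$.*

*(a) Given strings $I_1,\dots,I_{K+1}$: a system with marks and a resting symbol $\ast$, such that every legal word has $\ast$ in all positions from $2^z$ on. If $I_k\in\mathcal L$, some infinite legal word starts with $\flat_k$. Otherwise no legal word of length $2^z$ does.*

*(b) Given a string $I$: a system without marks that has an infinite legal word if $I\in\mathcal L$, and no legal word of length $2^z$ otherwise.*

*Proof.* Take a deterministic polynomial-space machine for $\mathcal L$. Encode a configuration and a step counter in $W$ bits, with the counter long enough that it does not fill before the machine halts.

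For each input, form a program consisting of a prologue and a repeated round. The prologue lists the $W$ initial bits. The round is a list of NAND gates, each reading earlier gates of the round or the $W$ bits just before it. It computes the bits "counter full" and "configuration accepting", and it ends with the next configuration and the incremented counter.

Use one symbol for each prologue position. Use four for each gate, recording claimed values of its two inputs. The output of a symbol is its prologue bit or the NAND of its claims, and is 0 for all other symbols. Add rules forbidding every claim that disagrees with the output at the corresponding earlier position.

For (a), give each $k$ its own program symbols. Allow two symbols to be adjacent only in the order $\flat_k$, $\sharp_k$, prologue, round, round, and so on, with these exceptions:

- A "full" gate with output 1 has no successor.
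- An "accepting" gate with output 1 has only the successor $\ast$.
- The symbol $\ast$ has only the successor $\ast$.

Pad the alphabet with symbols that cannot be adjacent to anything. The last symbol of a word determines the next program position, and the last $z$ symbols determine the claims there.

In a legal word, every complete round after the first increments the counter correctly. A legal word without $\ast$ therefore meets at most $2^W+3$ rounds and is shorter than $2^z$. A legal word starting with $\flat_k$ follows the true computation, so it can reach $\ast$ exactly when $I_k\in\mathcal L$.

For (b), omit the marks and $\ast$, and let acceptance lead back to the start of the prologue. If $I\in\mathcal L$, the computation repeats forever. Otherwise a legal word contains at most one restart, and the counter bounds its length on both sides of that restart. ∎

### C. The Network

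Set

$$L=z^{200},\quad N=3z,\quad R=7z,\quad B=L^7,\quad n'=L^{12},\quad A=L^{15}.$$

Let $\mathcal D=\{\frac14\}\cup\{i+\frac12:1\le i\le z\}$. For $d\in\{0\}\cup\mathcal D$, let $T_d=(N+\frac34-d)L$.

The *hubs* are the pairs $(\mathsf a,e)\in\Sigma\times\mathbb Z_{8z}$, with symbol $\mathsf a$ and *label* $e$. A *profile* is a map $\delta$ from the hubs to $\{0\}\cup\mathcal D$ that is nonzero on at most two hubs. We write $[h{:}\,d]$ and $[h{:}\,d,\ h'{:}\,d']$ for the nonzero profiles.

For every profile $\delta$, create $B$ *centers*. Join each of them to each hub $h$ by a separate path, called a *spoke*, with $qT_{\delta(h)}-1$ edges. This graph is the *core*. It has $O(z^9LB)$ vertices, and every permutation of the hubs extends to an automorphism of it.

Next, attach $n'$ *leaves* to the centers. The *weight* of a profile is the fraction of all leaves attached to its centers, which share them equally. The *direct route* from a hub $h$ to a leaf of profile $\delta$ consists of one spoke and one more edge. Crossing it takes $T_{\delta(h)}$ idle slots on average.

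The rules enter only through the weights. A *conflict* is a triple of one of the forms

- $((\mathsf a,e),(\mathsf b,e+i),i)$, where $(\mathsf a,\mathsf b,i)$ is a rule;
- $((\mathsf a,e),(\mathsf b,e'),1)$, where $e'\ne e+1$.

Let $\beta_k=\gamma_k+5\theta_k^2-2\mu\theta_k+4\theta_k/p$, so that $\beta_k=O(z^2)$. Starting from zero, assign weights in five steps.

1. For each conflict $(h,h',i)$, add $z^7/L^2$ to $[h{:}\,\frac14,\ h'{:}\,i+\frac12]$. If $h=h'$, which forces $i=1$, use $[h{:}\,\frac32]$ instead.
2. For each hub $h$ and $d\in\mathcal D$, add weight to $[h{:}\,d]$ until the profiles with $\delta(h)=d$ have total weight $\omega=z^{10}/L^2$. This is possible because a hub lies in at most $18z^2$ conflicts.
3. For each hub $h$, add $\nu=20z/L$ to $[h{:}\,\frac14]$. If $h$ has symbol $\sharp_k$, add $\nu-16\theta_k/L-4\beta_k/L^2$ instead.
4. For each hub $h$ with symbol $\sharp_k$, add $2\theta_k/L$ to $[h{:}\,\frac32]$.
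5. Give the remaining weight, which is $1-O(z^3/L)$, to the zero profile.

Steps 1 and 2 assign total weight $O(z^{13}/L^2)$. Finally, with $n$ the total number of vertices, set

$$C_{\rm tx}=np\left(\frac{L^2}{2}+\mu L-\frac{\mu}{2}\right).$$

## IV. Structural Analysis of the Optimal Policy

### A. The Relative Value Function and the Cost of an Update

**Lemma 2.** *On every network, (1) has a solution. Every solution $U$ is componentwise non-decreasing and satisfies $\max U-\min U\le nA^2$.*

*Proof.* Two runs with the same actions and link outcomes are in the same state after $A$ slots. If their initial states are ordered, they stay ordered. Starting from $s'$, imitate the optimal run from $s$ for $A$ slots. By (1), this gives $U(s')-U(s)\le nA^2$, and $U(s')\le U(s)$ if $s'\le s$. The same argument bounds the span of the discounted value functions, so the vanishing-discount limit yields a solution [14]. ∎

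Fix any solution, normalized so that $\min U=0$. Start the constructed network at $m\mathbf 1$, where $L\le m\le L+z$. A possibly history-dependent policy is *admissible* if it attempts whenever the state is $A\mathbf 1$. If $\rho^*<nA$, then idling at $A\mathbf 1$ does not attain the minimum in (1), so Bellman-optimal policies are admissible.

An *update* is a successful attempt. Let $t_1<t_2<\cdots$ be the update slots, and put $t_0=-m$. *Block* $j$ consists of the slots $t\ge0$ with $t_{j-1}<t\le t_j$. The *offset* of such a slot is $t-t_{j-1}-L$. Write $x_j=t_j-t_{j-1}$ and $y_j=x_j-L$. Let $G_j$ be the number of attempts in block $j$, and $\tau_j$ the number of idle slots before $t_j$. Admissibility gives $x_j\le A+G_j$.

We draw in advance the independent geometric variables $G_j$ and the link states of the first idle slot, the second idle slot, and so on. Given the history $\mathcal F_j$ through slot $t_j$, the later $G_i$ and the later link states keep their original law.

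Define the *latency* $\lambda_j(v)$ so that $t_j+\lambda_j(v)$ is the first time at which $v$ holds update $j$ or a later one. Let $\bar\lambda_j$ be its average over all receivers. For a constant $\ell$, fixed in (5) below, define $\xi_j$ by

$$\frac1n\sum_v\sum_{i=0}^{x_j-1}\min\{A,\ i+\lambda_j(v)\}=\binom{x_j}{2}+\ell x_j+\xi_j.\tag{2}$$

Thus $\xi_j$ is non-decreasing in each latency, and $\xi_j=x_j(\bar\lambda_j-\ell)$ when the cap is not reached. Put

$$\rho_0=n\left(L+\mu-\tfrac12+\ell\right),\qquad J_M=\mathbb E\sum_{j=1}^M\big(\phi(y_j)+\xi_j\big).$$

**Lemma 3.** *Every admissible policy with first action $u$ satisfies*

$$Q(m\mathbf 1,u)\le nJ_M+\mathbb E\Psi_M+c_m+(\rho_0-\rho^*)\,\mathbb E[t_M+1],\tag{3}$$

*with equality if it is Bellman-optimal after its first action. Here $c_m=\rho_0(m-1)-nm(m+1)/2$, and $\Psi_M$ is a fixed function of the states at times $t_M+1,\dots,t_M+A$, with $|\Psi_M|\le3nA^2$.*

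*Proof.* Extend the run back to time $t_0$, with all receivers holding a packet stamped $t_0$. The age $a_v(t)$ counts the integers $\sigma\in(t-A,t]$ that exceed the stamp held by $v$ at time $t$. An integer $\sigma=t_j-i$ with $0\le i<x_j$ is counted at exactly $\min\{A,i+\lambda_j(v)\}$ times.

The counts with $\sigma\le t_M<t$ total $P_M=\sum_{i=1}^A\sum_v(a_v(t_M+i)-i)_+$. Hence the ages at times $1,\dots,t_M$ sum to

$$n\sum_{j\le M}\left[\binom{x_j}{2}+\ell x_j+\xi_j\right]-P_M-\frac{nm(m+1)}{2}.$$

Each block has expected transmission cost $C_{\rm tx}/p$, and

$$\binom{x}{2}+\ell x+\frac{C_{\rm tx}}{np}-\frac{\rho_0x}{n}=\phi(x-L).$$

Sum the Bellman inequalities over slots $0,\dots,t_M$, of which there are $\sum_{j\le M}x_j-m+1$. Optional stopping applies because $\mathbb Et_M<\infty$. This gives (3) with $\Psi_M=U(s(t_M+1))+\sum_va_v(t_M+1)-P_M$. ∎

Associate a hub $h_j$ with update $j$. It is the target itself if the target is a hub, the hub end of the spoke if the target is interior to a spoke, and an arbitrary fixed hub otherwise. Let $w_j$ be the symbol of $h_j$. Put $\kappa=k$ if $w_1=\flat_k$, and $\kappa=0$ if there is no such $k$.

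*Standard timing* idles at negative offsets and attempts at all others. For $j\ge3$, define the *timing loss* $g_j$ by charging $p\phi(y)$ for each attempt at an offset $y<0$, and $y+\frac12$ for each idle slot at an offset $y\ge0$. Define $g_2$ in the same way after adding the integer $3\theta_\kappa$ to all offsets. Put $g_1=y_1^2$.

**Lemma 4.** *We have $\mathbb E\phi(y_j)=\mathbb Eg_j$ for $j\ge3$, and $\mathbb E\phi(y_2+3\theta_\kappa)=\mathbb Eg_2$. For $j\ge2$, either $g_j=0$ or $\frac12\le g_j=O(A^2)$. If $G_j\le z^2$, every attempt in block $j$ has an offset $y$ with $y^2=O(z^4+g_j)$.*

*Proof.* We have the identity

$$p\phi(y)+(1-p)\frac{(y+1)^2}{2}=\frac{y^2}{2}.\tag{4}$$

Consider the potential that equals $(y_+)^2/2$ at offset $y$ and becomes $\phi(y)$ upon success there. It starts at zero, and by (4) its expected increase in each slot equals the charge. This proves the two identities.

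For $y\le-1$ we have $p\phi(y)\ge\max\{\frac12,py^2/2\}$. Charges occur only at offsets between $-L$ and $A$, so they total $O(A^2)$. If $G_j\le z^2$, an attempt at $y>z^2$ follows at least $y-z^2$ charged idle slots, which cost at least $(y-z^2)^2/2$. The shift in block 2 is $O(z)$, and the offsets in block 1 lie in $[0,y_1]$. ∎

### B. The Network Enforces the Rules

Set $f_j=1$ if the target of update $j$ is not a hub, or if $(h_j,h_{j+l},i)$ is a conflict for some $1\le l\le i$. Otherwise set $f_j=0$. There is a *fault* at $j$ if $f_j=1$, or if $j\ge2$ and $g_j>0$. Let $\chi_j$ be the indicator of a fault.

A stretch of updates is *proper* if its targets are hubs with consecutive labels and their symbols form a legal word. By the definition of conflicts, a stretch on which $f$ vanishes is proper, and no conflict occurs within a proper stretch.

We now fix $\ell$. Suppose updates $j,\dots,j+R$ go to a fixed list of distinct hubs with standard timing. Let $\Lambda_{\rm core}$ be the expected sum over core vertices of $\min\{\lambda_j(v),t_{j+R}-t_j\}$. By the symmetry of the core, it does not depend on the list. Put

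$$\Lambda(l,d)=1+l(L-1)+T_d+\frac{\lfloor N+\frac34-d+l\rfloor}{p},$$

$$n\ell=\Lambda_{\rm core}+n'\Big[\Lambda(0,0)-\frac{\nu L}{4}+\omega\sum_{d\in\mathcal D}\sum_{0\le l<d}\big(\Lambda(l,d)-\Lambda(0,0)\big)\Big].\tag{5}$$

Thus $\ell$ and $\rho_0$ depend on $z$ but not on the rules. Also,

$$\ell=1+T_0+\frac Np-\frac{\nu L}{4}-\omega L\sum_{d\in\mathcal D}\sum_{0\le l<d}(d-l)+O(z^{13}L^{-2}).\tag{6}$$

Let $\mathcal E_j$ be the event that $G_j,\dots,G_{j+R}\le z^2$ and that the following hold for every starting time in $[\tau_j,\tau_j+2RL]$. Times here are counted in idle slots.

- Each spoke, in either direction, and each direct route is crossed in a time within $L^{0.6}$ of its mean.
- For each hub and each profile of positive weight, the crossing time of the direct route, averaged over the leaves of the profile, is within $L^{-2}$ of its mean.

The event $\mathcal E_j$ fails with negligible probability. To see this, recall Bernstein's inequality: a sum of $k$ independent geometric variables with parameter $q$ deviates from its mean by more than $t$ with probability at most $2\exp(-\Omega(\min\{t,t^2/k\}))$. This handles the first condition. For the second, the $B$ centers use disjoint edges. By Jensen's inequality, the average at one center has moment generating function at most that of a single crossing time. So the same bound applies with $k=O(zLB)$ and $t=BL^{-2}$, and a union bound finishes the argument.

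The per-block variables below are bounded by polynomials in $L$ and the nearby $G_i$. Their contributions outside $\mathcal E_j$ are therefore negligible in expectation.

Let $S_j=\sum_{i=1}^N(G_{j+i}-1/p)$. If $w_j=\sharp_k$, put

$$\alpha_j=x_j\Big(\theta_k+\frac{\beta_k-2\theta_kG_{j+N}}{L}\Big),\qquad \alpha_j'=-x_{j-1}\theta_k\Big(1-\frac{2(y_j-G_j)}{L}\Big),$$

where $\alpha_j'$ is used only for $j\ge2$. For all other symbols, put $\alpha_j=\alpha'_j=0$. Define the residual

$$r_j=\xi_j-x_jS_j-\alpha_j-\alpha'_{j+1}.$$

Call $j$ *regular* if all attempts in blocks $j,\dots,j+R$ have offsets in $[-L^{0.9},L^{0.9}]$.

**Proposition 1.** *Every admissible policy satisfies the following.*

*(a) On $\mathcal E_j$,*

$$r_j\ge \frac{z^7}{5}f_j-O(z^{-4})-O(L^{-0.2})\sum_{i=j}^{j+R}g_i.$$

*(b) On $\mathcal E_j$, if $j$ is regular and updates $j,\dots,j+R$ are proper, then $|r_j|=O(z^{-4})$ and $\lambda_j(v)\le t_{j+R}-t_j$ for all $v$.*

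*(c) Let $j\ge3$ and $g_j=0$. Suppose the next $R$ blocks use standard timing and targets determined by $\mathcal F_j$. If updates $j,\dots,j+R$ are proper and contain no $\sharp_k$, then $\mathbb E[r_j1_{\mathcal E_j}\mid\mathcal F_j]$ is negligible.*

*Proof.* Work on $\mathcal E_j$. The latency $\lambda_j(v)$ is determined by the earliest arrival at $v$ along a simple path from the target of some update $i\ge j$. Updates sent at least $2RL$ slots after $t_j$ are too late to affect the bounds below.

Call a center *touched* if an update in slots $[t_j,t_j+2RL)$ goes to it, to one of its leaves, or to the interior of one of its spokes. The leaves of touched centers and the core vertices together form an $O(L^{-3})$ fraction of the receivers. In lower bounds we count their latencies as zero, which loses $O(zL^{-2})$ in $\bar\lambda_j$.

A path from the target of update $i$ to any other leaf either goes to $h_i$ and then follows the direct route, or contains two whole spokes. Two spokes take at least $4zL$ idle slots, which is too slow to matter. If the target is not a hub, the direct route starts at least one idle slot late. Starting later never gives an earlier arrival, so for a lower bound we start it exactly one idle slot late.

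*Regular $j$.* Consider a leaf with profile $\delta$, and write $\delta_l=\delta(h_{j+l})$. Along the direct route, update $j+l$ arrives at idle time

$$\tau_j+\left(N+\tfrac34-\delta_l+l\right)L+O(zL^{0.9}).$$

The attempts of block $j+i$ occur at idle times $\tau_j+iL+O(zL^{0.9})$. The coefficient $N+\frac34-\delta_l+l$ is at least $\frac14$ away from every integer, so we know exactly which attempts precede the arrival. Only lags with $\delta_l\ge l$ can arrive first. Such a lag gives latency

$$1+(\tau_{j+l}-\tau_j)+X+\sum_{i=1}^{\lfloor N+3/4-\delta_l+l\rfloor}G_{j+i},\tag{7}$$

where $X$ is the crossing time of the direct route. For a target that is not a hub, (7) plus one is a lower bound.

Put $\lambda^0=1+T_0+\sum_{i=1}^NG_{j+i}$. Averaging (7) over the leaves of a profile gives the following lower bounds, up to an error $L^{-2}$.

- For the zero profile: $\lambda^0$, plus 1 if target $j$ is not a hub.
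- For $[h{:}\,\frac14]$: $\lambda^0-\frac L4\,1\{h=h_j\}$.
- For $[h{:}\,\frac32]$, using $\tau_{j+1}-\tau_j=x_{j+1}-G_{j+1}$:

$$\lambda^0-\left(\tfrac{3L}{2}+G_{j+N}\right)1\{h=h_j\}-\left(\tfrac L2-y_{j+1}+G_{j+1}\right)1\{h=h_{j+1}\}.$$

We apply these to the weights from Steps 3–5. To the weights from Steps 1 and 2, we apply the cruder bound $\lambda^0-L\max_l(\delta_l-l)-O(zL^{0.9})$, together with

$$\max_l(\delta_l-l)\le\sum_l(\delta_l-l)_+.\tag{8}$$

By Step 2, the weighted sum of the right side of (8) is $\omega\sum_d\sum_{0\le l<d}(d-l)$, whatever the hubs are. If a conflict starts at $j$, its profile has two positive terms, and (8) has slack at least $\frac14$ for that profile.

Now add these bounds, subtract (6), and multiply by $x_j=L+O(L^{0.9})$. The term $\lambda^0$ leaves $x_jS_j$, and the marked hubs in Steps 3 and 4 leave $\alpha_j+\alpha'_{j+1}$. A conflict adds at least $x_j(z^7/L^2)(L/4)\ge z^7/5$. A target that is not a hub adds at least $L/2$. The errors total $O(z^{14}L^{-0.1})=O(z^{-4})$. This proves (a) for regular $j$.

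In case (b), the hubs are distinct and have no conflict. Every profile of positive weight then has at most one positive term in (8), so all the estimates above are two-sided. Also, every vertex is reached within $2(T_0+L^{0.6})$ idle slots, using a direct route or at most two spokes. This happens before $t_{j+R}$, which proves (b).

In case (c), $\tau_{j+l}-\tau_j=l(L-1)$. The latency of a leaf equals (7) at the unique lag with $\delta_l>l$, or at $l=0$ if there is no such lag. This expression has conditional mean $\Lambda(l,\delta_l)$. The leaves belonging to a pair $(l,d)$ with $l<d$ have weight exactly $\omega$, plus $\nu$ for the pair $(0,\frac14)$. All other leaves belong to $(0,0)$. By (5), $\bar\lambda_j$ therefore agrees on $\mathcal E_j$ with a variable of conditional mean exactly $\ell$. Since $S_j$ has conditional mean zero, (c) follows.

*Irregular $j$.* Let $Y>L^{0.9}$ be the largest absolute offset of an attempt in blocks $j,\dots,j+R$. Then $x_j\le2L^{0.1}Y$, and Lemma 4 gives $Y^2=O(\sum_{i=j}^{j+R}g_i)$.

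A zero-profile leaf at an untouched center can be reached only by crossing a whole direct route, so its latency is at least $T_0-L^{0.6}$. If $x_j\le A/2$, this gives $\xi_j\ge-O(L^{0.6})x_j$. If $x_j>A/2$, then (2) and $x_j\le A+z^2$ give $\xi_j\ge-\ell x_j-z^4$. In both cases $\xi_j\ge-O(L^{-0.2})Y^2$. Finally,

$$|x_jS_j|+|\alpha_j|+|\alpha'_{j+1}|+z^7=O(z^3+zY/L)\,x_j+z^7=O(L^{-0.2})Y^2.$$

This completes (a). ∎

An error of $O(z^{-4})$ in every block would overwhelm an exponentially long computation. Part (c) lets us pay this error only near faults and in the first $z$ blocks. Call a policy *clean* if it has no faults, $y_1\le z+G_1$, and $w_1$ is not a $\sharp_k$.

**Proposition 2.** *There is $\eta=O(z^{-4})$ such that, for every admissible policy and all $M\ge z$,*

$$J_M\ge(1-\eta)\mathbb EF_\kappa(y_1)+\sum_{j\le M}\mathbb E\Big[\frac{\chi_j}{4}+z^6f_j\Big]-O(z^{-2})-M\epsilon-A^3\sum_{j=M-1}^{M+R}\mathbb E\chi_j.\tag{9}$$

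*Every clean policy satisfies*

$$J_M\le\mathbb EF_\kappa(y_1)+O(z^{-2})+M\epsilon.\tag{10}$$

*Proof.* Since $\mathbb E[x_jS_j]=0$, it remains to sum the residuals, the mark terms and the terms $\phi(y_j)$.

*Residuals.* Let $j\ge z$. Suppose that $g_j=0$, that updates $j-z+1,\dots,j$ are proper, and that their word has a legal extension by $R$ symbols. This condition is determined by $\mathcal F_j$. The extension is unique, and the extended word has no $\sharp_k$ from position $j$ on.

Consider the run that follows this extension with consecutive labels and standard timing, using the same pre-drawn randomness. Let $\tilde r_j$ be its residual multiplied by $1_{\mathcal E_j}$. Put $\tilde r_j=0$ if the condition fails. By Proposition 1(b) and (c), $|\tilde r_j|=O(z^{-4})$ and $\mathbb E\tilde r_j$ is negligible.

If the actual run has no fault at $j-z+1,\dots,j+R$, the two runs coincide through $t_{j+R}$, and $r_j=\tilde r_j$ on $\mathcal E_j$. Otherwise we use Proposition 1(a). In either case, on $\mathcal E_j$,

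$$r_j\ge\tilde r_j+\frac{z^7}{5}f_j-O(z^{-4})\sum_{i=j-z+1}^{j+R}\chi_i-O(L^{-0.2})\sum_{i=j}^{j+R}g_i.$$

For $j<z$ we use Proposition 1(a) directly, at a total extra loss of $O(z^{-3})$.

*Marks.* We again discard the negligible events $\mathcal E_j^c$. Then $\alpha_1\ge0$. If $j\ge2$ and $w_j=\sharp_k$, expansion gives

$$\alpha_j+\alpha_j'=D_{j,k}+O(z^3/L)\,(1+y_{j-1}^2+y_j^2),\tag{11}$$

where

$$D_{j,k}=3\theta_ky_j-\theta_ky_{j-1}+\beta_k-2\theta_k(G_j+G_{j+N}).$$

By Lemma 4 and the inequality $z|y|\le z^6+z^{-4}y^2$, both $|D_{j,k}|$ and $|\alpha_j+\alpha_j'|$ are at most $O(z^6)+O(z^{-4})(g_{j-1}+g_j)$.

A symbol $\sharp_k$ at position $j\ge3$ forces $f_{j-2}+f_{j-1}\ge1$. Hence, for $j\ge3$,

$$\alpha_j+\alpha_j'\ge-O(z^6)(f_{j-2}+f_{j-1})-O(z^{-4})(g_{j-1}+g_j).$$

If $f_1=0$, then $w_2=\sharp_k$ exactly when $\kappa=k$. Since $D_{2,0}=0$,

$$\alpha_2+\alpha_2'\ge D_{2,\kappa}-O(z^6)f_1-O(z^{-4})(1+g_1+g_2).$$

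*Timing.* Direct expansion shows that

$$\phi(y_1)+\phi(y_2)-\theta y_1+3\theta y_2=\phi(y_1-\theta)+\phi(y_2+3\theta)-5\theta^2+2\mu\theta.$$

The variables $G_2$ and $G_{N+2}$ are independent of $\kappa$. The choice of $\beta_k$ and Lemma 4 therefore give

$$\mathbb E\Big[\sum_{j\le M}\phi(y_j)+D_{2,\kappa}\Big]=\mathbb EF_\kappa(y_1)+\sum_{j=2}^M\mathbb Eg_j.$$

Add the three parts, using $\chi_1=f_1$ and $\chi_j\le f_j+2g_j$ for $j\ge2$. Each $g_j$ with $2\le j\le M$ keeps a coefficient of at least $\frac12$. Each $f_j$ with $j\le M$ keeps a coefficient of at least $z^7/6$. The errors with index above $M$, including $\alpha'_{M+1}$, are covered by the last term of (9). The remaining error is $O(z^{-3})+O(z^{-4})\mathbb Ey_1^2+M\epsilon$. Since $y^2\le4F_k(y)+O(z^2)$ for every $k$, (9) follows.

For a clean policy, $r_j=\tilde r_j$ on $\mathcal E_j$ for $j\ge z$, and Proposition 1(b) applies for $j<z$. The only mark term is (11) with $j=2$, and $g_j=0$ for $j\ge2$. This gives (10). ∎

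**Proposition 3.** *If an infinite legal word exists, then $\rho^*-\rho_0$ is negligible. If no legal word of length $2^z$ exists, then $\rho^*\ge\rho_0+2^{-2z}$.*

*Proof.* We let $M\to\infty$ in (3), using $M\le\mathbb E[t_M+1]\le2AM$.

An infinite legal word, with its first two symbols removed, defines a clean policy. By (10), $\rho^*\le\rho_0+\epsilon<nA$. A Bellman-optimal policy is then admissible, and equality in (3) together with (9) gives $\rho^*\ge\rho_0-\epsilon$.

In the second case we may assume $\rho^*<nA$, since $\rho_0=O(nzL)$. Every run has $\sum_{j\le M}f_j\ge\lfloor M/2^z\rfloor$. Equality in (3) and (9) give $\rho^*-\rho_0\ge n(2^{-z}-\epsilon)/(2A)\ge2^{-2z}$. ∎

### C. Arbitrary Activation Patterns and Hardness

We can now determine the optimal actions on the diagonal.

**Theorem 1.** *Fix rational $p,p_v\in(0,1]$ and a nonempty language $\mathcal L$ in PSPACE. Given strings $I_1,\dots,I_K$, one can construct in polynomial time a connected undirected network, a cost $C_{\rm tx}$, a cap $A_{\max}$ and an age $m_0$ such that, for every solution of (1) and every $1\le k\le K$,*

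$$\Delta(m_0+k)<0\ \text{ if } I_k\in\mathcal L,\qquad \Delta(m_0+k)>0\ \text{ if } I_k\notin\mathcal L.$$

*Proof.* Let $I_{K+1}$ be a fixed member of $\mathcal L$. Build the network from Lemma 1(a), and put $m_0=L+\bar\mu$. Call $k$ *available* if $k=0$ or $I_k\in\mathcal L$. Let $F$ be the minimum of the available $F_k$.

*Step 1: a stopping problem.* For $y\ge z$, the function $F_{K+1}$ is the smallest of all the $F_k$, because $\theta_k\le z/2$ for $k\le K$ and all $\gamma_k$ are $O(1)$. For integers $y<z$, we have $F_0(y)\ge b+1$ and $F_{K+1}(y)\ge b+\frac12$. For $1\le k\le K$, the vertex of $F_k$ is within $\frac16$ of $\bar\mu+k$. So $F_k(\bar\mu+k)=b_k$, while $F_k(y)\ge b_k+\frac13\ge b+\frac1{12}$ at every other integer.

Put $V(y)=b+(y-z)^2/2$ for $y\ge z$, and extend $V$ downward by

$$V(y)=\min\{V(y+1),\ pF(y)+(1-p)V(y+1)\}.\tag{12}$$

By (4), this recursion also holds for $y\ge z$. Its two terms correspond to idling and attempting. Write $V^u(y)$ for the term corresponding to action $u$. Telescoping (12) shows that an admissible policy starting at offset $y$ with action $u$ has $\mathbb EF(y_1)\ge V^u(y)$. Following the minimizers in (12) attains $V(y)$.

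Backward induction gives $b_{k+1}\le V(\bar\mu+k+1)\le b$ for $1\le k\le K$. At $y=\bar\mu+k$, attempting therefore beats idling by at least $p/(4z)$ if $I_k\in\mathcal L$. Otherwise idling wins by at least $p/12$.

Fix this $y$, and let $m=L+y$. Let $u$ be any action of the losing type, and let $\pi$ take $u$ and then act optimally according to (1). We will find a strictly better action of the winning type.

*Step 2: choosing the horizon.* By Proposition 3, $\pi$ is admissible, and the last term of (3) is negligible for $M\le2^{4z}$. Equality in (3) and Lemma 2 give $J_M\le L^{O(1)}$ for these $M$. By (9), the expected number of faults among the first $2^{4z}$ blocks is at most $L^{O(1)}$. We can therefore choose $M$ so that the interval

$$[M-2^{z+1},\ M+2^{z+1}]\subseteq[3,2^{4z}]$$

contains at most $2^{-z}$ faults in expectation.

If this interval has no fault, Lemma 1(a) shows that blocks $M-A,\dots,M+A$ serve hubs with symbol $\ast$, using consecutive labels and standard timing. Consider a run that always behaves in this way after block $M-A$. It forgets its earlier state within $A$ slots. Its conditional mean of $\Psi_M$ is thus a number $\psi(e)$ that depends only on the label $e$ of $h_{M-A}$. Coupling $\pi$ with this run gives

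$$\mathbb E^\pi\Psi_M\ge\min_e\psi(e)-6nA^22^{-z}.\tag{13}$$

*Step 3: comparing the actions.* If $\kappa$ is unavailable, Lemma 1(a) forces $f_j=1$ for some $j\le M$. By Step 1, $F\le F_i+O(z^2)$ on the nonnegative integers for every $i$, so the penalty $z^6$ covers the use of an unavailable parabola. Since $V^u(y)=O(z^2)$, inequality (9) yields

$$J_M^\pi\ge(1-\eta)\,\mathbb E^\pi F(y_1)-O(z^{-2})\ge V^u(y)-O(z^{-2}).\tag{14}$$

Now let $\pi'$ follow the minimizers of (12) in block 1. Whenever it attempts, $F$ is attained by an available index $i\ge1$, and it targets a hub with symbol $\flat_i$. After success, it follows the infinite legal word starting with $\flat_i$, with consecutive labels and zero timing loss. Choose its initial label so that the label of $h_{M-A}$ minimizes $\psi$.

This policy is clean. Hence $J_M^{\pi'}\le V(y)+O(z^{-2})$ and $\mathbb E^{\pi'}\Psi_M=\min_e\psi(e)$. Its first action $u'$ is of the winning type. Combining (3), (13) and (14),

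$$Q(m\mathbf 1,u)-Q(m\mathbf 1,u')\ge n\left(\frac{p}{4z}-O(z^{-2})\right)>0.$$

Thus no action of the losing type is optimal. ∎

**Corollary 1.** *Fix rational $p,p_v\in(0,1]$. Every word of length $K$ over {transmit, idle} occurs as the strictly optimal decisions at $K$ consecutive diagonal states, for some network with $K^{O(1)}$ receivers and some $C_{\rm tx}$ and $A_{\max}$. Given a network, $C_{\rm tx}$, $A_{\max}$ and $m$, deciding whether $\Delta(m)<0$ is PSPACE-hard.*

*Proof.* For the first claim, take $\mathcal L=\{1\}$ and let the $I_k$ be the bits of the word. For the second, take $K=1$ and a PSPACE-complete language. ∎

**Remark 1.** The pattern cannot continue indefinitely. By Lemma 2, the argument of [1, Corollary 1] gives $\Delta(m)\le C_{\rm tx}-pm$ for $m<A$ on every network. Eventual transmission therefore extends to general graphs, although a single activation age does not.

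The diagonal states in Theorem 1 occur only before the first update. For $p<1$, each is visited with positive probability from the all-zero initial state. The theorem thus concerns the Bellman policy studied in [1], and changing these decisions alone would not change the average cost. The next result shows that the average cost is itself hard to compute.

**Theorem 2.** *Fix rational $p,p_v\in(0,1]$. Given an $n$-receiver network, $C_{\rm tx}$ and $A_{\max}$, computing $\rho^*$ to within $2^{-n}$ is PSPACE-hard under polynomial-time Turing reductions. This holds even when $C_{\rm tx}$ and $A_{\max}$ are bounded by a polynomial in $n$.*

*Proof.* Let $\mathcal L$ be PSPACE-complete. Using Lemma 1(b) with the same $z$, build one network for the input $I$ and one for a fixed member of $\mathcal L$. They have the same $n$ and $\rho_0$. By Proposition 3, their optimal costs differ negligibly if $I\in\mathcal L$, and by at least $2^{-2z-1}$ otherwise. Since $n\ge L^{12}$, precision $2^{-n}$ separates the two cases. ∎

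For $p=p_v=1$, this lower bound is tight. In that case $\rho^*$ is the minimum mean cost of a cycle in the state graph. A cycle can be guessed one state at a time, so Savitch's theorem and binary search compute $\rho^*$ in polynomial space.

## V. Conclusion

Minimum age activation does not follow from link symmetry or from gossip being more reliable than direct transmission. For every fixed rational pair of success probabilities, a suitable topology, cost and age cap produce any finite pattern of diagonal decisions. Unless P = PSPACE, no rule computable in polynomial time gives these decisions, or the optimal cost to exponential precision, on all networks. Efficient extensions of [1] to larger networks must therefore restrict the instances or settle for approximation. We do not know whether similar patterns occur on trees or on graphs of bounded degree.
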